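\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Data-driven Event-triggered Control Under Arbitrarily Coarse Logarithmic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown continuous-time linear plant with disturbances is observed through a fixed componentwise logarithmic quantizer, and off-line data confine the plant to a compact set. Designs based on sector bounds generally need a fine quantizer and a gain that stabilizes the whole set. We show that neither is needed when the event-triggering mechanism (ETM) has memory and a clock. First, if the controller also has memory, exponential input-to-state stability (ISS) is achievable for every quantization density and every prescribed minimum inter-event time (MIET) if and only if each plant in the set is stabilizable. Second, the same condition characterizes exponential ISS with some uniform positive MIET when the controller is only a constant gain acting on the last quantized sample. This holds at every density if the input matrix is known, or if there is one input and the sign of one entry of the input matrix is known. It also holds near any stabilizable plant. In contrast, periodic and self-triggered schemes have a finite MIET limit for every exponentially unstable plant. The results establish existence, and the ISS gains are not estimated.
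\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{A}{feedback} loop closed over a network loses information in two ways: the state is sent only at isolated instants, and each value sent is rounded \cite{Hespanha}. When the plant is known only through noisy data, the model is a third source of error.

Event-triggered control addresses the first loss by letting an ETM at the sensor decide when to transmit \cite{Tabuada,Girard}. A usable ETM must have a positive MIET, a property that arbitrarily small disturbances can destroy \cite{Borgers}. De Persis, Postoyan and Tesi \cite{DePersis} derived such ETMs from noisy data, starting from a gain that stabilizes all plants consistent with the data.

The second loss is usually treated as a perturbation. A logarithmic quantizer lies in a sector, and the coarsest density compatible with quadratic stabilization is known for single-input discrete-time plants \cite{Elia,FuXie}; see \cite{Zhao} for a data-driven version. Another approach adjusts the quantizer on-line. It has been used to obtain ISS \cite{Liberzon,Zamani}, together with event-triggered sampling \cite{Tanwani}, and for unknown plants \cite{LiYang}. That approach is unavailable when the quantizer is a fixed part of the sensor.

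Our starting point is the work of Xu, Sun, Wen and Duan \cite{Xu}, which treats all three errors together. In their loop even the ETM sees only the quantized state, and the controller multiplies the last sample by a constant gain. They seek exponential ISS, with no residual term, together with a positive MIET. Their theorem on logarithmic quantization is stated for any density. Its proof, however, selects a fine quantizer, and the ISS estimate fails for the proposed ETM (Section~\ref{sec4.1}). This leaves the following question: how coarse can the quantizer and the data be before these goals become unattainable?

We show that the density imposes no limit. The contributions are as follows.
\begin{description}
\item[(i)] For a controller with memory and a compact set of plants, exponential ISS is achievable with any density and any prescribed MIET exactly when each plant is stabilizable (Theorem~\ref{th1}).
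\item[(ii)] In the constant-gain loop of \cite{Xu}, a suitable gain and an ETM with memory give exponential ISS and a uniform positive MIET for every stabilizable plant and every density. One design serves a compact set of such plants under either of two conditions on the input matrix (Theorem~\ref{th2}). The gain need not be stabilizing in continuous time.
\item[(iii)] The freedom in (i) is specific to event triggering. If each sampling instant is chosen at the previous one, the MIET is bounded in terms of the density and the unstable eigenvalues (Theorem~\ref{th3}).
\end{description}

Several ingredients have precedents. Delchamps \cite{Delchamps} used the input to extract state information from a fixed quantizer. The information carried by event times is studied in \cite{Kofman,Khojasteh}. Switching through finitely many candidate controllers follows Fu and Barmish \cite{FuBarmish}. The separation of fast and slow variables under high gain is classical \cite{Young}, and timed logic is known to enlarge what static feedback can do \cite{Artstein}. The main new step is Lemma~\ref{le4}. It shows that an ETM reading only coarse measurements can apply any desired impulse to the slow variables, to any accuracy, solely by choosing when a fixed gain is updated.

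Section~\ref{sec2} sets up the problem and Section~\ref{sec3} states the main theorems. Sections~\ref{sec4}--\ref{sec6} give comparisons, an extension and examples, and Section~\ref{sec7} concludes. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec2}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|f\|_{[0,t]}=\sup_{0\le s\le t}\|f(s)\|$. The stack of $x$ above $y$ is $[x;y]$, and $\sigma_{\min}$ is the smallest singular value. We put $H(A)=\sum_\lambda\max\{\operatorname{Re}\lambda,0\}$, summed over the eigenvalues of $A$ with multiplicity.

\subsection{Problem formulation}
The plant is
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t)+d(t),\quad x\in\R^n,\ u\in\R^m.
\end{equation}
\begin{assumption}\label{as1}
The pair $(A,B)$ is constant and belongs to a known compact set $\Sigma$.
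\end{assumption}
\begin{assumption}\label{as2}
The disturbance $d$ is piecewise continuous. No bound on it is available on-line.
\end{assumption}

Such a set is supplied by the experiment used in \cite{DePersis,Xu}. Let the columns of $\mathcal X_0,\mathcal X_1,\mathcal U_0$ be samples of $x,\dot x,u$, and let $[\mathcal U_0;\mathcal X_0]$ have full row rank. For a known noise bound $\Delta$, the consistent plants form the set
\begin{equation}\label{data}
\Sigma_{\mathcal S}=\{(A,B):\mathcal D\mathcal D^\top\preceq\Delta\Delta^\top\},
\end{equation}
where $\mathcal D=\mathcal X_1-A\mathcal X_0-B\mathcal U_0$. This set is closed and has diameter at most
\begin{equation}\label{diam}
2\|\Delta\|/\sigma_{\min}([\mathcal U_0;\mathcal X_0]).
\end{equation}

Fix $\theta>0$ and put $\rho=e^\theta$. The quantizer acts on each component by $q(0)=0$ and
\[
q(s)=\operatorname{sign}(s)\rho^l\quad\text{if }\rho^{l-1/2}\le|s|<\rho^{l+1/2},\ l\in\mathbb Z.
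\]
A large $\theta$ means a coarse quantizer. For $s\ne0$,
\begin{equation}\label{sector}
q(\rho s)=\rho q(s),\qquad \rho^{-1/2}\le q(s)/s\le\rho^{1/2}.
\end{equation}

An \emph{ETM} is a causal rule that selects events $0=t_0<t_1<\cdots$ from the signal $q(x(\cdot))$. At $t_k$ the packet $q(x(t_k))$ is transmitted, and $u(t)=u_k$ is held on $[t_k,t_{k+1})$. A \emph{controller with memory} has the form
\begin{equation}\label{memory}
u_k=\pi_k\big(t_0,q(x(t_0)),\ldots,t_k,q(x(t_k))\big).
\end{equation}
A \emph{constant-gain controller}, as in \cite{Xu}, has the form
\begin{equation}\label{static}
u_k=Kq(x(t_k)).
\end{equation}
A \emph{scheme} is an ETM together with a controller. Our aim is to decide for which $\Sigma$ and $\theta$ a stabilizing scheme exists.

\section{Main results}\label{sec3}
Both of our schemes are assembled from \emph{routines}. A routine is a causal rule that starts at an event and ends at a later event within a bounded time. Let $\mu$ and $\mu^+$ be the maximum norms of its first and last packets. We cover $\Sigma$ by sets $\Sigma_1,\ldots,\Sigma_N$ and build one routine for each. On $\Sigma_i$, routine $i$ achieves $\mu^+\le\vartheta\mu$, with a fixed $\vartheta\in(0,1)$, whenever the disturbance is small relative to $\mu$. Algorithm~\ref{alg1} selects among the routines.

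\begin{algorithm}[t]
\caption{Supervision of the routines}\label{alg1}
\textbf{Off-line}
\begin{algorithmic}[1]
\State Form $\Sigma$ from the data.
\State Choose the cover and the routines as in Appendix~\ref{app1} for (\ref{memory}), or as in Appendix~\ref{app2} for (\ref{static}).
\end{algorithmic}
\textbf{On-line}
\begin{algorithmic}[1]
\State Set $i=1$.
\Loop
\State Read $\mu$ from the current packet.
\State Run routine $i$ at scale $\mu$ and read $\mu^+$.
\If{$\mu^+>\vartheta\mu$}
\State Advance $i$ cyclically in $\{1,\ldots,N\}$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{de1}
A scheme renders $\Sigma$ \emph{exponentially ISS with MIET $T$} if there are $c_1,c_2,c_3>0$ such that, for every plant in $\Sigma$, every $x(0)$ and every $d$, all inter-event times are at least $T$ and
\begin{equation}\label{iss}
\|x(t)\|\le c_1e^{-c_2t}\|x(0)\|+c_3\|d\|_{[0,t]},\quad t\ge0.
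\end{equation}
\end{definition}

The criterion in the first theorem involves neither $\theta$ nor $T$.

\begin{theorem}\label{th1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $\theta>0$ and $T>0$ be arbitrary. Some ETM and controller (\ref{memory}) render $\Sigma$ exponentially ISS with MIET $T$ if and only if every plant in $\Sigma$ is stabilizable.
\end{theorem}

See Appendix~\ref{app1} for the proof. The second theorem removes all memory from the controller.

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $\theta>0$ be arbitrary, and suppose that either
\begin{description}
\item[(a)] $m=1$ and some entry of $B$ is positive throughout $\Sigma$ or negative throughout $\Sigma$; or
\item[(b)] all plants in $\Sigma$ have the same matrix $B$.
\end{description}
There exist a gain $K$, an ETM and a number $T>0$ such that (\ref{static}) renders $\Sigma$ exponentially ISS with MIET $T$ if and only if every plant in $\Sigma$ is stabilizable. In that case they can be chosen to work on a neighborhood of $\Sigma$.
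\end{theorem}

See Appendix~\ref{app2} for the proof. Case (b) includes a single plant. Hence, for every stabilizable plant with any number of inputs and every $\theta$, one gain and one ETM serve all of $\Sigma_{\mathcal S}$ once (\ref{diam}) is small enough.

\begin{remark}
(Why does the density not matter?) A large probing input drives a component of $x$ through zero within a known time window. The quantizer preserves signs, so the ETM can fire at the crossing. The event time then gives an accurate linear equation for the state, whatever $\theta$ is. The packet values are needed only to set the scale.
\end{remark}

\begin{remark}
(How can a constant gain probe and steer?) Take $K=-\kappa L$ with $\kappa$ large, and let $v=-Lq(x(t_k))$. Delaying the next event by $\sqrt{2\gamma/\kappa}$ sends the state far out along $Bv$, and rapid sampling brings it back. The excursion leaves a displacement close to $\gamma ABv$, modulo the range of $B$. The ETM chooses $\gamma$ through the delay and $v$ through the instant of sampling. For almost every $L$ there are enough directions $v$, because $q$ takes only countably many values.
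\end{remark}

\begin{remark}
(How can the hypotheses be checked from data?) Every plant in $\Sigma_{\mathcal S}$ is stabilizable if
\[
(\mathcal X_1-\lambda\mathcal X_0)(\mathcal X_1-\lambda\mathcal X_0)^*\succ\Delta\Delta^\top\quad\text{for }\operatorname{Re}\lambda\ge0.
\]
Indeed, $\psi^*A=\lambda\psi^*$ and $\psi^*B=0$ give $\psi^*(\mathcal X_1-\lambda\mathcal X_0)=\psi^*\mathcal D$. This is a noisy form of the Hautus test in \cite{Waarde}. For $m=1$, choose $\varphi$ with $\mathcal U_0\varphi=1$ and $\mathcal X_0\varphi=0$. Then $B=(\mathcal X_1-\mathcal D)\varphi$, so (a) holds if $\|\mathcal X_1\varphi\|_\infty>\|\Delta\|\|\varphi\|$.
\end{remark}

\begin{remark}
(What is the cost?) The ETMs use memory and a clock. They inspect the sensor finitely often on bounded intervals, but possibly much more often than they transmit. The constants come partly from compactness arguments, and $c_1,c_3$ may be very large. The MIET in Theorem~\ref{th2} may be small; Section~\ref{sec6.2} shows that it cannot be prescribed in general.
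\end{remark}

\section{Comparisons}\label{sec4}
\subsection{A dynamic ETM with a constant reset}\label{sec4.1}
The ETM of \cite{Xu} fires when a variable $f$ reaches zero, and then resets it to a constant $\bar f>0$. Between events, $\dot f\ge-f-\beta\|\tilde x\|^2$, where $\tilde x$ is the sampling error. Each reset raises the Lyapunov function used there, and these jumps are omitted from the stability proof.

The omission affects the conclusion. Take $\dot x=x+u$, any $K<-1$, and $x(0)=\rho^{-l}$. With or without logarithmic quantization, the solution before $t_1$ is
\[
x(t)=x(0)\big((1+K)e^t-K\big).
\]
Thus $|\tilde x(t)|\le cx(0)e^t$ with $c$ independent of $l$, and
\[
e^tf(t)\ge\bar f-\beta c^2x(0)^2e^{3t}/3.
\]
It follows that $t_1\to\infty$ as $l\to\infty$. The ratio $\sup_t|x(t)|/x(0)$ is then unbounded, contrary to (\ref{iss}). We therefore use no result of \cite{Xu}. Our routines avoid this problem because they scale with the state.

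\subsection{Periodic and self-triggered sampling}
Call a scheme \emph{self-triggered} if $t_{k+1}$ and the input on $[t_k,t_{k+1})$ are determined by the packets received up to $t_k$. This includes periodic sampling. Here the input need not be constant between events.

\begin{theorem}\label{th3}
If a self-triggered scheme achieves (\ref{iss}) with MIET $T>0$ for a plant $(A,B)$, even a known one, then
\begin{equation}\label{limit}
TH(A)<n\ln\frac{2e}{1-e^{-\theta}}.
\end{equation}
\end{theorem}

Appendix~\ref{app3} gives the proof, which adapts the volume argument of data-rate theory \cite{Tatikonda} to the infinite alphabet of $q$. When $H(A)>0$, Theorem~\ref{th1} thus provides MIETs that no self-triggered scheme attains with the same sensor.

\section{Extensions}\label{sec5}
The scheme of Theorem~\ref{th1} does not need the quantization levels. Suppose that the ETM and the controller receive, in place of $q(x(t))$, the signal
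\begin{equation}\label{sensor}
\hat x_i(t)=a_i(t)\big(x_i(t)+\nu_i(t)\big),\quad \Lambda^{-1}\le a_i(t)\le\Lambda.
\end{equation}
The bound $\Lambda\ge1$ is known. The gains $a_i(t)$ and the locally bounded noise $\nu(t)$ are unknown and otherwise arbitrary.

\begin{theorem}\label{th4}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let every plant in $\Sigma$ be stabilizable. For all $\Lambda\ge1$ and $T>0$, there are an ETM with MIET $T$, a controller with memory, and $c_1,c_2,c_3>0$ such that
\[
\|x(t)\|\le c_1e^{-c_2t}\|x(0)\|+c_3\big(\|d\|_{[0,t]}+\|\nu\|_{[0,t]}\big)
\]
for all plants in $\Sigma$ and all sensors (\ref{sensor}).
\end{theorem}

The proof is in Appendix~\ref{app1}. A uniform quantizer with step $\theta$ is the case $\Lambda=1$, $\|\nu\|\le\sqrt n\,\theta/2$. It yields practical exponential ISS with any prescribed MIET.

\section{Examples}\label{sec6}
\subsection{Beyond common gains and sector bounds}
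Let $A=\operatorname{diag}(2,1)$, $B=[1;b]$ and $K=[k_1\ \ k_2]$. By the trace and determinant test, $A+BK$ is Hurwitz exactly when
\begin{equation}\label{hurwitz}
bk_2+3<-k_1<2bk_2+2.
\end{equation}
No gain satisfies this for both $b=1$ and $b=2$. Every design that starts from a common stabilizing gain therefore fails on the family $b\in[1,2]$, even without quantization.

Now let $b=1$ be known. Robustness of the continuous loop over the sector (\ref{sector}) requires (\ref{hurwitz}) for all gains $[a_1k_1\ \ a_2k_2]$ with $a_1,a_2\in[\rho^{-1/2},\rho^{1/2}]$. This forces $k_2>0$ and
\[
\rho k_2+3\rho^{1/2}<-k_1<2\rho^{-1}k_2+2\rho^{-1/2},
\]
which is impossible for $\rho\ge\sqrt2$.

Each plant with $b\in[1,2]$ is controllable, and (a) holds. By Theorem~\ref{th2}, for every $\rho>1$, one constant gain and one ETM render the whole family exponentially ISS.

\subsection{A constant gain cannot have an arbitrary MIET}\label{sec6.2}
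Consider $\dot x=x+bu$ with $b\in[1,2]$ under (\ref{static}), and first take $b=1$. If $-K<\rho^{-1/2}$, positive solutions increase whatever the events are. If $\rho^{-1/2}\le-K<\rho^{1/2}$, then $x=-K$ is an equilibrium. Stability thus requires $-K\ge\rho^{1/2}$.

For $b=2$ we then have $\gamma=-2Kq(x(t_k))/x(t_k)\ge2$ and
\[
x(t_k+s)=x(t_k)\big(\gamma-(\gamma-1)e^s\big).
\]
If all inter-event times are at least $\ln3$, then $|x(t_k)|$ never decreases. Constant gains therefore need $T<\ln3$ on this family, whereas Theorem~\ref{th1} allows any $T$.

\section{Conclusions}\label{sec7}
For a compact set of linear plants and a controller with memory, stabilizability of each plant is the exact condition for event-triggered exponential ISS through a fixed logarithmic quantizer, at any density and any MIET. Under (a) or (b), a constant gain suffices at any density, with some uniform positive MIET. Two questions remain open: the best ISS gain for given $\theta$ and $T$, and the constant-gain problem for several inputs with a poorly known input matrix.

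\appendices
\section{Proof of Theorems~\ref{th1} and~\ref{th4}}\label{app1}
We begin with two lemmas, which are also used in Appendix~\ref{app2}. In the first, $D=\sup\|d\|+\sup\|\nu\|$, with $\nu=0$ when there is no sensor noise.

\begin{lemma}\label{le1}
Let $\Sigma=\Sigma_1\cup\cdots\cup\Sigma_N$, and let each routine last at most $\bar T$. Suppose that, for some $G\ge1$,
\begin{description}
\item[(R1)] on every plant in $\Sigma$, every routine keeps $\|x\|$ and $\mu^+$ at most $G\max\{\mu,D\}$;
\item[(R2)] on $\Sigma_i$, routine $i$ gives $\mu^+\le\vartheta\mu$ if $\mu>GD$.
\end{description}
Then Algorithm~\ref{alg1} gives $\|x(t)\|\le c_1e^{-c_2t}\mu_0+c_3D$, where $\mu_0$ is the first value of $\mu$ and $c_1,c_2,c_3>0$ depend only on $G,N,\vartheta,\bar T$.
\end{lemma}
\begin{IEEEproof}
Let $\mu_l$ be the value at the start of run $l=0,1,\ldots$. Fix $l$, and let $j\le l$ be the least index such that $\mu_j,\ldots,\mu_{l-1}$ all exceed $GD$. During runs $j,\ldots,l-1$, a correct routine is never abandoned, by (R2). Hence at most $N-1$ of these runs fail to contract, and each failure multiplies $\mu$ by at most $G$. If $j>0$, then $\mu_{j-1}\le GD$ and so $\mu_j\le G^2D$. In both cases
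\[
\mu_l\le(G/\vartheta)^N(\vartheta^l\mu_0+G^2D).
\]
The run in progress at time $t$ has $l\ge t/\bar T-1$. Now apply (R1).
\end{IEEEproof}

\begin{lemma}\label{le2}
Let $(A,B)$ be stabilizable and let $T,R,\varepsilon>0$. There are $\eta\in(0,\varepsilon]$ and a causal rule on a fixed interval $[0,\bar T]$ with the following properties.
\begin{description}
\item[(i)] It reads signs of components of a signal $y$ at finitely many fixed positive times. Its events include $0$ and $\bar T$ and are at least $T$ apart.
\item[(ii)] Its input $\bar u$ changes only at events with fixed times, is determined by the past event times, and belongs to a finite set of functions.
\item[(iii)] If $\dot{\bar x}=A\bar x+B\bar u$, $\|\bar x(0)\|\le R$, and $\|y-\bar x\|\le\eta$ at the reading times, then $\|\bar x(\bar T)\|\le\varepsilon$.
\end{description}
\end{lemma}
\begin{IEEEproof}
Split $\R^n=E\oplus E_s$ according to the eigenvalues of $A$ with nonnegative and negative real parts, and let $n_u=\dim E$. If $n_u=0$, it suffices to wait with zero input, so assume $n_u\ge1$. By stabilizability, the reachable subspace $\mathcal R$ contains $E$. Choose $h\ge T$ such that no two eigenvalues differ by a nonzero integer multiple of $2\pi\sqrt{-1}/h$. Sampling with period $h$ then preserves controllability \cite[Sec.~3.4]{Sontag}. Thus $n$ holds of length $h$ connect any two points of $\mathcal R$.

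\emph{Probing input.} Put $s_j=j(nh+4T)$ for $1\le j\le n_u$. Choose indices $i_j$ so that the functionals
\begin{equation}\label{functionals}
\omega\mapsto(e^{As_j}\omega)_{i_j}
\end{equation}
are independent on $E$. This can be done inductively, since a nonzero $\omega$ annihilated by the earlier functionals has $e^{As_j}\omega\ne0$. In particular, coordinate $i=i_j$ does not vanish identically on $\mathcal R$.

There is a pair $(\xi^j,u^j)\in\mathcal R\times\R^m$ with
\[
(\xi^j)_i=0,\qquad(A\xi^j+Bu^j)_i=1.
\]
Otherwise $(A\xi+Bu)_i$ would be a fixed multiple of $\xi_i$ on $\mathcal R\times\R^m$. Row $i$ of every $A^lB$ would then vanish, a contradiction.

Define $u^\circ=0$ on $[0,2T)$ and $u^\circ=u^j$ on $[s_j-2T,s_j+2T)$. In each gap use $n$ holds of length $h$, chosen so that the response $\xi^\circ$ from zero satisfies $\xi^\circ(s_j)=\xi^j$. Fix $\tau\in(0,T]$ so small that $\pm\xi^\circ_{i_j}(s_j\pm\tau)>0$ and that (\ref{functionals}) stay independent when each $s_j$ moves by at most $\tau$. By compactness, there is $M$ such that $\|\omega\|$ is at most $M$ times the largest modulus of these functionals, for all such times. Put $S=s_{n_u}+2T+nh$ and
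\[
\eta=\varepsilon/(1+3M\|e^{AS}\|).
\]

Write $\bar x(0)=x_u+x_s\in E\oplus E_s$. Choose $t_w$ so that $\|e^{At}x_s\|\le\eta$ for $t\ge t_w$ and all $\|\bar x(0)\|\le R$. Apply zero input until $t_w$, and then $\Gamma u^\circ(t-t_w)$. Take $\Gamma$ so large that, for all these initial states,
\begin{equation}\label{cross}
\pm\bar x_{i_j}(t_w+s_j\pm\tau)>\eta.
\end{equation}

\emph{Events.} Schedule events at $0$, at $\bar T=t_w+S$, and at the endpoints of the holds, counting $[0,t_w+2T)$ as one hold. In window $j$, namely $|t-t_w-s_j|\le\tau$, take a finite grid containing both endpoints. Make it so fine that every admissible $\bar x$ changes by at most $\eta$ between neighboring points. Fire at the first grid point $t_j^*$ where $y_{i_j}\ge0$, or at the last point if there is none. The input does not change at this event, which is at least $T$ from all others.

\emph{Cancellation.} Let $\xi$ be the response to $\bar u$ from zero, and let $\omega=e^{At_w}x_u$. Under the hypotheses of (iii), (\ref{cross}) shows that $y_{i_j}$ is nonnegative at $t_j^*$ and negative at the preceding grid point. Hence $|\bar x_{i_j}(t_j^*)|\le2\eta$, and
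\[
\big|\big(e^{A(t_j^*-t_w)}\omega+\xi(t_j^*)\big)_{i_j}\big|\le3\eta.
\]
Let $\hat\omega\in E$ make these $n_u$ expressions zero. It depends only on the event times, and $\|\omega-\hat\omega\|\le3M\eta$. Use the final $n$ holds to reach $\xi(\bar T)=-e^{AS}\hat\omega\in\mathcal R$. Then
\[
\|\bar x(\bar T)\|\le\|e^{AS}(\omega-\hat\omega)\|+\eta\le\varepsilon.
\]
Only finitely many event sequences are possible, which gives (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th4}]
For each $P\in\Sigma$, apply Lemma~\ref{le2} with $R=\sqrt n\Lambda+1$ and $\varepsilon=1/(4\Lambda)$. The routine for $P$ runs this rule on the signs of $\hat x$ and applies $u=\mu\bar u$. The controller can compute this input, and follow Algorithm~\ref{alg1}, from the packets and their times.

Suppose that $\mu>D$. Then $\bar x(0)=x(0)/\mu$ has norm at most $R$, and the signs read are those of $y=(x+\nu)/\mu$. There are finitely many possible inputs, and solutions depend continuously on the plant and the disturbance. Hence $\|y-\bar x\|\le\eta$ on $[0,\bar T]$ if the plant lies in a small neighborhood of $P$ and $D/\mu$ is small. In that case
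\[
\mu^+\le\Lambda(\varepsilon+\eta)\mu\le\mu/2.
\]

Take a finite subcover of $\Sigma$. Then (R2) holds with $\vartheta=1/2$ and $G$ large. Condition (R1) holds for large $G$ because $\|x(0)\|\le\sqrt n\Lambda\mu+D$, the durations are bounded, and $\|u\|$ is at most a constant times $\mu$. Apply Lemma~\ref{le1} and use $\mu_0\le\Lambda(\|x(0)\|+D)$. By causality, we may set $d$ and $\nu$ to zero after time $t$ when estimating $x(t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
By (\ref{sector}), sufficiency is the case $\Lambda=\sqrt\rho$, $\nu=0$ of Theorem~\ref{th4}. Conversely, an uncontrollable mode with nonnegative real part does not decay under any input when $d=0$, which contradicts (\ref{iss}).
\end{IEEEproof}

\section{Proof of Theorem~\ref{th2}}\label{app2}
Necessity follows as in Theorem~\ref{th1}, so let every plant in $\Sigma$ be stabilizable. In case (b), if $B=0$, all state matrices in a compact neighborhood of $\Sigma$ are Hurwitz and $K=0$ works. Otherwise set redundant inputs to zero, so that $B$ has full column rank $m$.

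In both cases, permute the state coordinates so that $B=[B_1;B_2]$ with $B_1$ invertible. In case (a), $B_1$ is the entry of known sign. Put $L_0=[\operatorname{sign}B_1\ \ 0]$ in case (a) and $L_0=[B_1^{-1}\ \ 0]$ in case (b). Then $B_1L_0=[bI\ \ 0]$, where $b$ ranges over a compact subset of $(0,\infty)$. Fix $\sigma\in(0,1]$ with $\sigma b\sqrt\rho\le1$ on $\Sigma$. We shall take
\[
K=-\kappa L,\qquad v(x)=-Lq(x),
\]
with $L$ close to $L_0$ and $\kappa$ large.

Write $x=B\zeta+[0;w]$, so that $w=\Pi x$ with $\Pi=[-B_2B_1^{-1}\ \ I]$. On $[t_k,t_{k+1})$,
\begin{align}
\dot\zeta&=\kappa v(x(t_k))+[B_1^{-1}\ \ 0](Ax+d),\label{fast}\\
\dot w&=A_0w+B_0\zeta+\Pi d,\label{slow}
\end{align}
where $A_0=\Pi A[0;I]$ and $B_0=\Pi AB$ depend continuously on the plant. The pair $(A_0,B_0)$ is stabilizable: if $\psi^*A_0=\lambda\psi^*$ and $\psi^*B_0=0$ with $\psi\ne0$, then $\psi^*\Pi$ is a left eigenvector of $A$ for $\lambda$ that annihilates $B$.

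Let $\mathcal Q\subset\R^n$ be the range of $q$. It is closed and countable. Call $L$ \emph{rich} if, for every plant in $\Sigma$ and every $p\in\mathcal Q\setminus\{0\}$, the vectors $Lq(-sBLp)$ span $\R^m$. Here $s$ ranges over the positive numbers for which $q$ is continuous at $-sBLp$. The excluded values of $s$ are isolated in $(0,\infty)$, because the scalar quantizer is continuous at zero.

\begin{lemma}\label{le3}
Almost every $L\in\R^{m\times n}$ is rich.
\end{lemma}
\begin{IEEEproof}
Almost every $L$ maps each linearly independent $m$-tuple in $\mathcal Q$ to a basis of $\R^m$, since this excludes the zero sets of countably many nonzero polynomials. In case (a), this says that $Lp\ne0$ for all nonzero $p\in\mathcal Q$, which already gives richness.

In case (b), almost every $L$ also has the following property, for the same reason. For each nonzero $p\in\mathcal Q$, the components of $c=-B_1Lp$ are nonzero, and no ratio of two of them has the form $\pm\rho^l$. When $|sc_i|$ crosses a threshold of $q$, no other component of $sc$ is then at a threshold. So $q(sc)$ jumps by a nonzero multiple of the $i$th unit vector. The first $m$ components of the vectors $q(-sBLp)$ therefore span $\R^m$. Hence $m$ of these vectors are independent, and $L$ maps them to a basis.
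\end{IEEEproof}

\begin{lemma}\label{le4}
Given $R\ge1$, $h>0$ and $\delta\in(0,1/2)$, there is $\chi>0$ with the following property. Let $L$ be rich with $\|L-L_0\|\le\chi$, and let $\kappa$ be sufficiently large. For every $g\in\R^m$ with $\|g\|\le R$, there is a triggering rule on $[0,h]$ that reads only $q(x)$, has events at $0$ and $h$, and always keeps events at least $\sigma/(2\kappa)$ apart. It achieves
\begin{equation}\label{impulse}
\|\zeta(h)\|\le\delta,\quad\|w(h)-e^{A_0h}(w(0)+B_0g)\|\le\delta
\end{equation}
whenever the plant is in $\Sigma$, $\|x(0)\|\le R$, $\|d\|_{[0,h]}\le\chi$, and $\|q(x)\|_\infty\ge1$ at every event.
\end{lemma}
\begin{IEEEproof}
Take $\chi\le1$ and $\kappa\ge1/\chi$. The constants $c,c_*,\alpha$ below depend only on $\Sigma,\theta,h$. Other constants, including those in $O(\cdot)$, may depend on $R,\chi,L$, but not on $\kappa$, the plant, $g$, $x(0)$ or $d$.

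Before choosing $\chi$ and $L$, fix $W\ge1$ such that
\begin{equation}\label{W}
\|e^{A_0t}(w(0)+B_0g')\|\le W-1
\end{equation}
for all plants, $t\in[0,h]$, $\|x(0)\|\le R$ and $\|g'\|\le2R$. We estimate the solution up to the first time at which $\|w\|=W$. Steps 3 and 4 show that this time is not reached. Let $R'\ge R$ bound $\|x\|$ when $\|\zeta\|\le1$ and $\|w\|\le W$.

\emph{Step 1: rapid sampling.} Suppose that, from an event $t_*$ onward, the inter-event times lie in $[\sigma/(2\kappa),\sigma/\kappa]$. The first $m$ components $z=B_1\zeta$ of $x$ satisfy, within each hold,
\begin{multline*}
\|z(t_k+s/\kappa)-z(t_k)+sb\,q(z(t_k))\|\\
\le c(\chi+\kappa^{-1})(\|z(t_k)\|+W).
\end{multline*}
By (\ref{sector}) and the choice of $\sigma$,
\[
\|z-sb\,q(z)\|\le(1-sb/\sqrt\rho)\|z\|,\quad0\le s\le\sigma.
\]
For small $\chi$, it follows that
\[
\|z(t_{k+1})\|\le\Big(1-\frac{\sigma b}{4\sqrt\rho}\Big)\|z(t_k)\|+2c\chi W.
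\]
Iterating gives, for some $\alpha>0$,
\begin{equation}\label{return}
\|\zeta(t)\|\le c_*\big(e^{-\alpha\kappa(t-t_*)}\|\zeta(t_*)\|+\chi W\big).
\end{equation}
We require $c_*\chi W\le1/2$.

\emph{Step 2: finding a direction.} Let $a\in\R^m$ be a unit vector. Start at an event, taken as time zero in this step, whose state $x_0$ satisfies $\|x_0\|\le R'$ and $\|q(x_0)\|_\infty\ge1$. We claim that there are $\beta,V>0$ such that, in time $O(1/\kappa)$, the ETM can produce an event with
\begin{equation}\label{aim}
a^\top v(x)\ge\beta,\qquad\|v(x)\|\le V.
\end{equation}
Over a time $O(1/\kappa)$, Gronwall's inequality gives $x=O(1)$ for any sequence of events. This will supply $V$. It also gives, during the first hold,
\begin{equation}\label{ray}
x(s/\kappa)=x_0-sBLq(x_0)+O(1/\kappa),
\end{equation}
uniformly for $s$ in a bounded interval.

Keep holding, and inspect $q(x)$ at positive multiples of $\sigma/\kappa$ until $|a^\top v(x)|\ge1$. For large $\kappa$, this happens within a time $S_1/\kappa$, with $S_1$ fixed. Suppose otherwise. Then there are instances with $\kappa_j\to\infty$ and no success up to time $j/\kappa_j$. Along a subsequence, the plants, the unit vectors $a_j$, the initial states and their quantized values converge, say to $(A,B)$, $a$, $x_0$ and $p\in\mathcal Q\setminus\{0\}$.

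By richness, $q$ is continuous at some point $y=-s_*BLp$, with $s_*>0$, where $a^\top Lq(y)\ne0$. Hence there are $\beta',r'>0$ such that $|a_j^\top v|\ge\beta'$ on the ball of radius $r'$ about $y$, for all large $j$. Choose an integer $l$ with
\[
\rho^l\beta'\ge1,\qquad\rho^lr'>R'+\sigma\|BLp\|.
\]
By (\ref{sector}), $|a_j^\top v|\ge1$ on the ball of radius $\rho^lr'$ about $\rho^ly$. By (\ref{ray}), for large $j$ the state lies in that ball at the first inspection after $\rho^ls_*/\kappa_j$. This is a contradiction.

Fire at the successful inspection. If $a^\top v\ge1$, we are done. Otherwise $a^\top v\le-1$. Hold for a time $S_2/\kappa$, with $S_2\ge\sigma$ fixed and so large that (\ref{fast}) gives $a^\top\zeta\le-2$. Then fire and sample with period $\sigma/\kappa$. By (\ref{return}), there is a fixed multiple $S_3$ of $\sigma$ such that sampling for a time $S_3/\kappa$ would give $\|\zeta\|\le1$. Then $a^\top\zeta$ would have increased by at least $1$, while the last term of (\ref{fast}) contributes only $O(1/\kappa)$. So one of these events has $a^\top v\ge1/(2S_3)$. Stop at the first such event. This proves (\ref{aim}) with $\beta=\min\{1,1/(2S_3)\}$.

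\emph{Step 3: producing the impulse.} Set $r=g$. While $\|r\|>\chi$, perform the following round.
\begin{enumerate}
\item Apply Step 2 with $a=r/\|r\|$. For the resulting vector $v$, put $\gamma=r^\top v/\|v\|^2$.
\item Hold for a time $\sqrt{2\gamma/\kappa}$.
\item Fire, and sample for $\lceil\sqrt\kappa\rceil$ periods of length $\sigma/\kappa$.
\item Replace $r$ by $r-\gamma v$.
\end{enumerate}
Each round multiplies $\|r\|^2$ by at most $1-\beta^2/V^2$. The number of rounds is therefore $O(1)$, and $\chi\beta/V^2\le\gamma\le R/\beta$. Together the rounds last $O(\kappa^{-1/2})$.

Measure $t$ from the start of the hold in item 2. Since $\kappa t^2=O(1)$ there, variation of constants gives $x(t)=\kappa tBv+O(1)$. Hence
\[
\zeta(t)=\kappa tv+O(1),\qquad\int_0^t\zeta=\frac{\kappa t^2}{2}v+O(\kappa^{-1/2}).
\]
At the end of the hold, the integral is $\gamma v+O(\kappa^{-1/2})$ and $\zeta=O(\sqrt\kappa)$. By (\ref{return}), item 3 contributes $O(\kappa^{-1/2})$ to $\int\|\zeta\|$ and ends with $\|\zeta\|\le1$. The next round thus starts with $\|x\|\le R'$. Item 1 contributes $O(1/\kappa)$.

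It follows from (\ref{slow}) that, throughout the rounds,
\[
w=w(0)+B_0g'+O(\kappa^{-1/2}),
\]
where $g'$ lies on a segment between successive values of $g-r$. Since $\|g'\|\le2R$, (\ref{W}) gives $\|w\|\le W-1/2$ for large $\kappa$. After the last round, $\|g'-g\|\le\chi$.

\emph{Step 4: waiting.} Divide the rest of $[0,h]$ into equal holds with length in $[\sigma/(2\kappa),\sigma/\kappa]$. By (\ref{slow}) and (\ref{return}), on this part of the interval,
\begin{align*}
\|w(t)-e^{A_0t}(w(0)+B_0g)\|&\le c\chi W+O(\kappa^{-1/2}),\\
\|\zeta(h)\|&\le c_*\chi W+O(\kappa^{-1/2}).
\end{align*}
The numbers $c,c_*,W$ do not depend on $\chi$ or $L$. We may therefore choose $\chi$ first, so that the leading terms are at most $\delta/2$, and then choose $\kappa$ large for the given $L$. This proves (\ref{impulse}) and keeps $\|w\|<W$.

Finally, the rule must be defined when the hypotheses fail. If a search in Step 2 reaches its time limit without success, or returns $\|v\|>V$, fire at that instant and pass to Step 4. The bounds on $\gamma$ and on the number of rounds then hold for every observed signal. For large $\kappa$, the rounds end before $h/2$ and all inter-event times are at least $\sigma/(2\kappa)$.
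\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th2}]
We construct routines with $\vartheta=1/\rho$. If $\mu=0$, a routine waits one time unit and fires. Otherwise $\mu$ is a power of $\rho$, so $q(x)/\mu=q(x/\mu)$. After dividing $x,u,d$ by $\mu$, it suffices to treat $\mu=1$, where $\|x(0)\|\le\sqrt{n\rho}$. A routine stops early at any event with $\|q(x)\|_\infty<1$, since then $\mu^+\le1/\rho$.

If $n=m$, the variable $w$ is absent, and one application of Lemma~\ref{le4} with $g=0$ and small $\delta$ is a suitable routine. Let $n>m$. For $P\in\Sigma$, apply Lemma~\ref{le2} to its pair $(A_0,B_0)$, with $T=1$, $\varepsilon=\rho^{-1/2}/4$, and a radius that bounds $\|w(0)\|$ on $\Sigma$. Denote the input by $\bar u$ and the nominal response from $w(0)$ by $\bar w$. The ETM will run this rule internally, without transmitting its events.

Take a partition $0=\tau_0<\cdots<\tau_J=\bar T$ that contains all reading times and all switching times of $\bar u$. Put $h_j=\tau_{j+1}-\tau_j$ and $g_j=h_j\bar u(\tau_j)$. Using the matrices of the actual plant, define
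\[
\tilde w_0=w(0),\qquad\tilde w_{j+1}=e^{A_0h_j}(\tilde w_j+B_0g_j).
\]
This is a Riemann sum for the variation-of-constants formula. Since there are finitely many inputs, a fine partition and a small neighborhood of $P$ ensure
\begin{equation}\label{riemann}
\|\tilde w_j-\bar w(\tau_j)\|\le\eta/2,\quad0\le j\le J.
\end{equation}
Cover $\Sigma$ by finitely many of these neighborhoods.

The routine for $P$ takes as $y$ the last $n-m$ components of $x$, whose signs it reads from $q(x)$. On $[\tau_j,\tau_{j+1}]$ it applies Lemma~\ref{le4} with $g=g_j$, which is known at $\tau_j$. Choose $R$ larger than $\sqrt{n\rho}$ and all possible values of $\|g_j\|$ and $\|\tilde w_j\|+1$. Unless the routine stops early, induction using (\ref{impulse}) gives, for $j\ge1$,
\begin{equation}\label{track}
\|x(\tau_j)-[0;\tilde w_j]\|\le\big(\|B\|+Je^{\|A_0\|\bar T}\big)\delta\le\eta/2,
\end{equation}
where $\delta$ is chosen to make the last inequality hold for all routines. In particular $\|x(\tau_j)\|\le R$, which justifies the next application of the lemma. Only finitely many lengths $h_j$ occur. We can thus take the least of the corresponding numbers $\chi$, one rich $L$ from Lemma~\ref{le3}, and one large $\kappa$. This fixes $K$.

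By (\ref{riemann}) and (\ref{track}), $\|y-\bar w\|\le\eta$ at all reading times. Lemma~\ref{le2} yields $\|\bar w(\bar T)\|\le\varepsilon$, and so
\[
\|x(\bar T)\|\le\varepsilon+\eta<\rho^{-1/2}.
\]
Hence $\mu^+\le1/\rho$. Undoing the scaling, $\mu^+\le\mu/\rho$ whenever $D\le\chi\mu$, which gives (R2).

For any event sequence, $\|u(t)\|\le\sqrt\rho\|K\|\|x\|_{[0,t]}$. Gronwall's inequality therefore gives (R1), even for all plants within distance $1$ of $\Sigma$. Lemma~\ref{le1} and causality now give (\ref{iss}), with MIET $\sigma/(2\kappa)$.

It remains to treat a plant $(A',B')$ close to some $(A,B)\in\Sigma$. Its trajectories are those of $(A,B)$ with the additional disturbance $(A'-A)x+(B'-B)u$. If $D\le\chi\mu/2$, then (R1) bounds this term by $\chi\mu/2$ throughout a routine, provided the distance is below a fixed positive number. Thus (R1) and (R2) hold on a neighborhood of $\Sigma$, with a larger $G$.
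\end{IEEEproof}

\section{Proof of Theorem~\ref{th3}}\label{app3}
We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}. It implies that a nonconstant affine function of a uniform random point in a convex body has a log-concave density, and that the tail function of such a density is log-concave.

\begin{lemma}\label{le5}
If $Y$ has a log-concave density, then $q(Y)$ takes some value with probability at least $\phi=(1-\rho^{-1})/(2e)$.
\end{lemma}
\begin{IEEEproof}
By symmetry, assume $\Pr(Y>0)\ge1/2$. The function $F(s)=-\ln\Pr(Y>s\mid Y>0)$ is convex on $[0,\infty)$ with $F(0)=0$, so $F(\rho s)\ge\rho F(s)$. Choose a threshold $s$ of $q$ with $a=F(s)<1\le F(\rho s)$. The cell $[s,\rho s)$ has conditional probability at least
\[
e^{-a}-e^{-\max\{1,\rho a\}}.
\]
This expression decreases on $[0,1/\rho]$ and has no interior minimum on $[1/\rho,1]$. Its values at $1/\rho$ and $1$ are $e^{-1}(e^{1-1/\rho}-1)$ and $e^{-1}(1-e^{1-\rho})$. Both are at least $(1-\rho^{-1})/e$.
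\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th3}]
The claim is trivial if $H(A)=0$. Otherwise take $d=0$, and let $E_+$ be the invariant subspace for the eigenvalues with positive real part. Volumes are taken in $E_+$, and $\Omega_0$ is its unit ball.

We construct convex sets $\Omega_k\subset\Omega_0$ of initial states that share their first $k$ packets and satisfy $\operatorname{vol}\Omega_k\ge\phi^{nk}\operatorname{vol}\Omega_0$. Since the scheme is self-triggered, $t_k$ and the input before $t_k$ are the same throughout $\Omega_k$. So $x(t_k)$ is an affine function of $x(0)\in\Omega_k$. Apply Lemma~\ref{le5} to its components one after another, skipping any that is constant. Each restriction to a cell preserves convexity and keeps at least a fraction $\phi$ of the volume. This defines $\Omega_{k+1}$.

The states $x(t_k)$ reached from $\Omega_k$ fill a translate of $e^{At_k}\Omega_k$. As $t_k\ge kT$, this set has volume at least
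\[
\big(e^{TH(A)}\phi^n\big)^k\operatorname{vol}\Omega_0.
\]
By (\ref{iss}), its diameter tends to zero. Hence $e^{TH(A)}\phi^n<1$, which is (\ref{limit}).
\end{IEEEproof}

\end{document}
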